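# Monte Carlo for Constrained Dirichlet Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a Dirichlet distribution with all parameters at least one, conditioned on $m$ linear equality and inequality constraints. The count includes summing to one but not nonnegativity. The constrained Polya posterior is an example, and so is the uniform distribution on any polytope. We show that such a distribution can be sampled using a number of weighted likelihood fits that depends only on $m$. Each fit is a concave maximization in $m$ variables, which we treat as solved exactly. Our first sampler is a Bayesian bootstrap in which the shape of each gamma weight is reduced by a leverage, followed by a rejection step. It gives exact independent draws, with acceptance probability at least $100^{-m}$ for every sample size and every polytope. Our second sampler is a Markov chain that calls the first. It uses fewer than four fits per step on average and comes within $\delta$ of the target in total variation after $O(m^2(m+\log(1/\delta)))$ steps. The proof rests on a Poincaré inequality for the logarithmic barrier metric with a constant of order $m$, which is the best possible order.

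**Keywords:** Dirichlet distribution, constraints, Polya posterior, Bayesian bootstrap, rejection sampling, spectral gap

## 1 Introduction

Knowledge of a few population means or quantiles turns a Dirichlet posterior into a Dirichlet distribution restricted to a slice of the simplex. Geyer and Meeden (2013) regard independent sampling from such a distribution as unavailable. They develop a normal approximation, holding the number of categories fixed. In the constrained Polya posterior that motivates their work, however, every sampled unit is a category. The dimension $d$ is then as large as the sample, while the number $m$ of constraints is small. We ask which of these two numbers governs the difficulty of sampling.

When all Dirichlet parameters are at least one, the answer is $m$. Our unit of work is a weighted likelihood fit in $m$ variables, whose objective and gradient cost $O(dm)$ operations. An exact draw needs at most $1+100^m$ fits on average (Theorem 4.3). A draw with a fixed small total variation error needs $O(m^3)$ fits on average (Theorem 4.7). Neither bound involves $d$, the parameters, or the shape of the constraint set. For the constrained Polya posterior with one correctly specified mean of a variable with finite variance, the exact sampler accepts about 32% of its proposals in large samples (Section 5).

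The general guarantees known to us all grow with $d$. Up to logarithmic factors, the bounds for $m\ll d$ from a warm start are $d^2$ steps for the Dikin walk (Kannan and Narayanan 2012) and $d^{5/3}$ steps for Riemannian Hamiltonian Monte Carlo (Lee and Vempala 2018; Gatmiry, Kelner, and Vempala 2024). Each step updates all $d$ coordinates. These bounds remain better than ours when $m$ is comparable to $d$. One can also sample exactly by drawing $d-m$ coordinates, solving for the others, and rejecting (DeSalvo 2018), but in regular problems the acceptance probability is of order $d^{-m/2}$. The closest result with constants depending only on $m$ concerns volume: Barvinok and Rudelson (2024) estimate the volume of such a polytope within a factor $e^{O(m)}$.

## 2 The Constrained Polya Posterior

Suppose an auxiliary variable has sampled values $v_1,\ldots,v_n$ and known population mean $\mu$. In its large-population form, the constrained Polya posterior of Lazar, Meeden, and Nelson (2008) is the uniform distribution on the positive vectors $p$ satisfying

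$$
\sum_i p_i=1,\qquad \sum_i p_iv_i=\mu. \tag{1}
$$

Further auxiliary information adds further linear constraints. Grouping units into categories replaces the uniform density by a Dirichlet density whose parameters are the counts.

An inequality constraint becomes an equation when we add a slack variable, to which we give Dirichlet parameter one. We assume that some feasible vector gives every category positive probability. After discarding redundant equations and slack variables that vanish identically, we have a nonempty set

$$
P=\{x\in(0,\infty)^d: Ax=b\},
$$

where $A$ is an $m\times d$ matrix of rank $m<d$ with columns $a_i$. The interior of any $k$-dimensional polytope with $d$ facets is affinely equivalent to such a set, with $m=d-k$.

Let $\nu$ be Lebesgue measure on $P$, scaled so that integrating over the fibers of $A$ and then over $Ax$ gives Lebesgue measure on $\mathbb R^d$. We study the distributions

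$$
\pi_{\alpha,c}(dx)\propto\prod_{i=1}^d x_i^{\alpha_i-1}e^{-c_ix_i}\,\nu(dx),
\qquad \alpha_i\geqslant1,\quad c_i>0. \tag{2}
$$

We call the $\alpha_i$ shapes, and often write just $\pi$. When $P$ is bounded, Gordan's theorem gives a positive vector $\omega$ in the row space of $A$, which we scale so that

$$
\langle\omega,x\rangle=1,\qquad x\in P. \tag{3}
$$

The choice $c=\omega$ in (2) is the constrained Dirichlet distribution.

The density (2) is log-concave, and so are its marginals by Prékopa's theorem. A positive log-concave variable $V$ with mean one is dominated in convex order by a standard exponential variable (Barlow and Proschan 1975, Chapter 4). Hence $EV^2\leqslant2$ and $-E\log V\leqslant\gamma$, where $\gamma$ is Euler's constant. Since $\max(\log V,0)\leqslant V/e$, every distribution (2) satisfies

$$
Ex_i^2\leqslant2(Ex_i)^2,\qquad E\,|\log(x_i/Ex_i)|\leqslant2. \tag{4}
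$$

## 3 The Constrained Bayesian Bootstrap

For positive weights $w$, the *fit* is the maximizer $x$ of $\sum_i(w_i\log x_i-c_ix_i)$ over $P$. It exists and is unique, whether or not $P$ is bounded. It is characterized by

$$
w_i=x_is_i,\qquad s_i=c_i+\langle a_i,\eta\rangle, \tag{5}
$$

where the multiplier $\eta\in\mathbb R^m$ maximizes the strictly concave function

$$
\sum_i w_i\log(c_i+\langle a_i,\eta\rangle)-\langle b,\eta\rangle. \tag{6}
$$

Under (1) this is a weighted empirical likelihood calculation (Owen 2001).

Fitting with random weights is the weighted likelihood bootstrap of Newton and Raftery (1994), whose constrained version is studied asymptotically by Rosen and Xu (2026). Correcting such a procedure by a Jacobian is familiar from conditional Monte Carlo (Lindqvist and Taraldsen 2005) and from randomize-then-optimize (Bardsley et al. 2014). The correspondence (5) is the weighted center map of linear programming (Megiddo 1989). We begin by computing its Jacobian. Write

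$$
\Delta=\det\Big(\sum_i\frac{x_i}{s_i}a_ia_i^T\Big)
=\sum_{|B|=m}\det(A_B)^2\prod_{i\in B}\frac{x_i}{s_i}, \tag{7}
$$

where $A_B$ consists of the columns indexed by $B$. The second equality is the Cauchy–Binet formula.

**Lemma 3.1.** *Let the $w_i$ be independent gamma variables with shapes $\beta_i>0$ and rate one. On $P\times\{\eta:s>0\}$, the pair $(x,\eta)$ has density*

$$
\Delta\,e^{-\langle b,\eta\rangle}\prod_i\frac{x_i^{\beta_i-1}e^{-c_ix_i}s_i^{\beta_i}}{\Gamma(\beta_i)} \tag{8}
$$

*with respect to $\nu(dx)\,d\eta$.*

*Proof.* The conditions (5) are necessary and sufficient for a maximum, so $(x,\eta)\mapsto w$ is a bijection onto $(0,\infty)^d$. If $x$ is allowed to range over the whole positive orthant, the map $(x,\eta)\mapsto(w,Ax)$ has derivative

$$
\begin{pmatrix}\operatorname{diag}(s)&\operatorname{diag}(x)A^T\\ A&0\end{pmatrix},
$$

whose determinant has absolute value $\Delta\prod_i s_i$. Restricting to $Ax=b$ gives $dw=\Delta\prod_i s_i\,\nu(dx)\,d\eta$. Finally, $\sum_iw_i=\langle c,x\rangle+\langle b,\eta\rangle$. □

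Only $\Delta$ prevents (8) from factoring. By (7), the density (8) is a finite mixture indexed by $B$. In component $B$, the vectors $x$ and $\eta$ are independent, with densities proportional to

$$
\prod_i x_i^{\beta_i+I_B(i)-1}e^{-c_ix_i}
\qquad\text{and}\qquad
e^{-\langle b,\eta\rangle}\prod_i s_i^{\beta_i-I_B(i)}, \tag{9}
$$

where $I_B$ is the indicator function of $B$. This will provide the starting point of our Markov chain.

**Corollary 3.2.** *When $\beta=\alpha$, the density of the fit with respect to $\pi$ has $L^2(\pi)$ norm at most $2^m$.*

*Proof.* By (9), the density is a convex combination of functions $V^m/E_\pi V^m$, where $V=(\prod_{i\in B}x_i)^{1/m}$. Since $V$ is concave in $x$, Prékopa's theorem shows that $F(t)=\pi(V>t)$ is log-concave. As $F(0)=1$, we have $F(r+t)\leqslant F(r)F(t)$ for $r,t\geqslant0$. Multiply by $(rt)^{m-1}/\Gamma(m)^2$ and integrate to get

$$
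\frac{E_\pi V^{2m}}{(2m)!}\leqslant\Big(\frac{E_\pi V^m}{m!}\Big)^2.
$$

Now use $\binom{2m}{m}\leqslant4^m$ and the triangle inequality. □

## 4 Monte Carlo for the Dirichlet Distribution

### 4.1 Independent Sampling

#### Leverages

Compute the fit with weights $w=\alpha$, and let $s^0$ be its vector $s$. Since $s^0-c$ lies in the row space of $A$, replacing $c$ by $s^0$ changes neither $\pi$ nor any fit. Next use $s_i^0x_i$ as the $i$th coordinate, and multiply the equations on the left by a suitable invertible matrix. This puts the problem in the *standard form*

$$
c_i=1,\qquad b=A\alpha,\qquad \sum_i\alpha_ia_ia_i^T=I, \tag{10}
$$

which we assume throughout Section 4.1.

Let $g_i$ be the gamma density with shape $\alpha_i$ and rate one, and let $X$ have independent components with these densities. Then $\pi$ is the distribution of $X$ given that $AX$ equals its mean $b$. This centering is the maximum entropy device of Barvinok and Hartigan (2010). We write $q$ for the density of $AX$, so that $q(b)=\int\prod_i g_i(x_i)\,\nu(dx)$.

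The *leverages* are $h_i=\alpha_i\|a_i\|^2$. They are the diagonal elements of a projection matrix of rank $m$, so they lie in $[0,1]$ and sum to $m$. Define

$$
D(\ell)=\log\det\Big(\sum_i e^{\ell_i}\alpha_ia_ia_i^T\Big)-\sum_i h_i\ell_i,\qquad \ell\in\mathbb R^d.
$$

This function is convex by the Cauchy–Binet formula, and both it and its gradient vanish at zero. Hence $D\geqslant0$, which is a determinant inequality of Ball (1989). It bounds $\Delta$ below by a monomial, and a monomial can be cancelled by changing the gamma shapes.

**Algorithm 1.** One trial consists of the following steps.

1. Draw independent gamma variables $w_i$ with shapes $\alpha_i-h_i$ and rate one.
2. Compute the fit $x$, and set $\ell_i=\log\{x_i^2/(\alpha_iw_i)\}$.
3. Accept $x$ with probability $e^{-D(\ell)}$.

To describe the outcome, put

$$
G=\prod_i\frac{\Gamma(\alpha_i)}{\alpha_i^{h_i}\,\Gamma(\alpha_i-h_i)},
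\qquad
u(\eta)=e^{-\langle b,\eta\rangle}\prod_i s_i^{\alpha_i-2h_i},
$$

with $u(\eta)=0$ unless every $s_i$ is positive.

**Theorem 4.1.** *Suppose $h_i<\alpha_i$ for all $i$. A vector accepted by Algorithm 1 has distribution $\pi$ exactly. The probability of acceptance is*

$$
G\,q(b)\int u(\eta)\,d\eta. \tag{11}
$$

*Proof.* By (5), $e^{\ell_i}=x_i/(\alpha_is_i)$. Therefore

$$
e^{-D(\ell)}=\frac1\Delta\prod_i\Big(\frac{x_i}{\alpha_is_i}\Big)^{h_i}.
$$

Multiplying this by (8), with $\beta=\alpha-h$, shows that accepted pairs $(x,\eta)$ have subprobability density

$$
G\,u(\eta)\prod_i g_i(x_i). \tag{12}
$$

Both assertions follow. □

#### Large Shapes

**Theorem 4.2.** *If $\alpha_*=\min_i\alpha_i>2$, then Algorithm 1 accepts with probability at least*

$$
\exp\Big(-\frac{9m}{\alpha_*-2}\Big).
$$

*Proof.* We use two upper bounds on $D$:

$$
D(\ell)\leqslant\sum_i h_i(e^{\ell_i}-1-\ell_i),\qquad D(\ell)\leqslant\tfrac14\|\ell\|^2. \tag{13}
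$$

The first follows from $\log\det M\leqslant\operatorname{tr}M-m$. For the second, the Hessian of $D$ at any point has entries $\delta_{ij}H_{ii}-H_{ij}^2$ for an orthogonal projection matrix $H$. Its quadratic form at $t$ is

$$
\sum_{i<j}H_{ij}^2(t_i-t_j)^2\leqslant2\sum_iH_{ii}(1-H_{ii})t_i^2\leqslant\tfrac12\|t\|^2.
$$

In a trial, $\ell=\log(w/\alpha)-2\log s$, with operations taken componentwise. By convexity and (13),

$$
\begin{aligned}
D(\ell)&\leqslant\tfrac12D\big(2\log(w/\alpha)\big)+\tfrac12D(-4\log s)\\
&\leqslant\frac12\sum_i h_i\Big(\frac{w_i^2}{\alpha_i^2}-1+2\log\frac{\alpha_i}{w_i}\Big)+2\|\log s\|^2.
\end{aligned}\tag{14}
$$

The gamma moments give $Ew_i^2/\alpha_i^2\leqslant1+1/\alpha_i$ and

$$
E\log(\alpha_i/w_i)\leqslant E(\alpha_i/w_i)-1\leqslant\frac2{\alpha_i-2}.
$$

So the first term in the last line of (14) has expectation at most $3m/(\alpha_*-2)$.

For the second term, fix a component $B$ of the mixture (9). There $\eta$ has density proportional to $\prod_i s_i^{\kappa_i}e^{-\alpha_i(s_i-1)}$, where

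$$
\kappa_i=\alpha_i-h_i-I_B(i)\geqslant\alpha_*-2>0.
$$

This density vanishes on the boundary of its domain, decays exponentially, and has an integrable gradient. Integration by parts against the vector field $\eta$ gives

$$
m=E\sum_i(s_i-1)\Big(\alpha_i-\frac{\kappa_i}{s_i}\Big)
=E\sum_i\kappa_i\frac{(s_i-1)^2}{s_i}+E\sum_i\big(h_i+I_B(i)\big)(s_i-1).
$$

The last sum is at least $-2m$, and $(t-1)^2/t\geqslant(\log t)^2$ for $t>0$. Thus $E\|\log s\|^2\leqslant3m/(\alpha_*-2)$ in every component, and hence in the mixture.

We conclude that $ED(\ell)\leqslant9m/(\alpha_*-2)$. Jensen's inequality completes the proof. □

In particular, with a fixed number of equality constraints, the acceptance probability tends to one when all category counts tend to infinity. The constraints need not be true.

#### Arbitrary Shapes

When $\alpha_i$ and $h_i$ are both near one, the factor $G$ is small. We remove such coordinates by solving for them, as in DeSalvo (2018).

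Start with $Z=\varnothing$ and $L=\mathbb R^m$. While some $a_i$ has a projection onto $L$ of squared length greater than $1/2$, add $i$ to $Z$ and replace $L$ by $L\cap a_i^\perp$. When this stops, $L$ has dimension $m'=m-|Z|$. Let $a_i'$ be the projection of $a_i$ onto $L$, which is zero for $i\in Z$.

Projecting the equations onto $L$ gives a *reduced problem* in the coordinates outside $Z$. It is again in standard form, and its leverages satisfy

$$
h_i'=\alpha_i\|a_i'\|^2\leqslant\alpha_i/2. \tag{15}
$$

**Algorithm 2.** Run one trial of Algorithm 1 on the reduced problem, and solve $Ax=b$ for the coordinates in $Z$. If the reduced trial accepts, accept $x$ with further probability $\prod_{i\in Z}g_i(x_i)$.

This is a probability because a gamma density with rate one and shape at least one is bounded by one. It is zero if a solved coordinate is negative. When $m'=0$, the reduced trial just draws independent gamma variables and accepts. When $Z$ is empty, the two algorithms agree.

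**Theorem 4.3.** *For every distribution (2), a vector accepted by Algorithm 2 has distribution $\pi$ exactly, and the probability of acceptance is at least $100^{-m}$. Moreover, for measurable $S\subset P$,*

$$
\Pr\Big(\text{accept},\ x\in S,\ \sum_{i\notin Z}(\log s_i)^2\leqslant12m\Big)\geqslant\tfrac12\,100^{-m}\,\pi(S). \tag{16}
$$

*Proof.* Primes will refer to the reduced problem. Let $\sigma=\det(A_Z^TA_Z)^{1/2}$. It is the product of the lengths of the projections used in selecting $Z$, so $\sigma\geqslant2^{-|Z|/2}$. Solving for the coordinates in $Z$ carries $\nu'$ to $\sigma\nu$ on $P$. By (12), accepted pairs have subprobability density

$$
\sigma\,G'\,u'(\eta)\prod_{i=1}^d g_i(x_i) \tag{17}
$$

with respect to $\nu(dx)\,d\eta$. This proves exactness. It remains to bound $q(b)$, $G'$, and the integral of $u'$.

The density $q$ is log-concave with mean $b$ and identity covariance. Jensen's inequality and the maximum entropy property of the normal distribution give

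$$
\log q(b)\geqslant E\log q(AX)\geqslant-\frac m2\log(2\pi e).
$$

Barvinok and Rudelson (2024) use a bound of the same kind.

Let $\psi$ be the digamma function. Both $\psi(t)$ and $\psi(t)-\log t$ are increasing, so (15) gives

$$
\log G'\geqslant\sum_{i\notin Z}h_i'\{\psi(\alpha_i/2)-\log\alpha_i\}\geqslant m'\psi(1/2)\geqslant-2m'.
$$

Let $\Omega$ be the set of $\eta\in L$ such that $|\langle a_i',\eta\rangle|\leqslant1/2$ for all $i$. On $\Omega$,

$$
\sqrt{u'(\eta)u'(-\eta)}\geqslant\prod_{i\notin Z}\big(1-\langle a_i',\eta\rangle^2\big)^{\alpha_i/2}\geqslant e^{-2\|\eta\|^2}.
$$

Let $N$ be a centered normal vector in $L$ with covariance $I/4$. For every symmetric $\Omega_0\subset\Omega$, the arithmetic–geometric mean inequality now yields

$$
\int_{\Omega_0}u'(\eta)\,d\eta\geqslant(\pi/2)^{m'/2}\Pr(N\in\Omega_0). \tag{18}
$$

The inequality of Šidák (1967) says that the centered normal probability of an intersection of symmetric slabs is at least the product of their probabilities. Combining it with Chebyshev's inequality, and with $1-t\geqslant4^{-t}$ for $0\leqslant t\leqslant1/2$, we get

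$$
\Pr(N\in\Omega)\geqslant\prod_i(1-\|a_i'\|^2)\geqslant4^{-m'}.
$$

The integral of (17) is therefore at least

$$
(2\pi e)^{-m/2}\,2^{-|Z|/2}\,\big(e^{-2}\sqrt{\pi/32}\big)^{m'}\geqslant(8e^{5/2})^{-m}\geqslant100^{-m}.
$$

For (16), take $\Omega_0=\{\eta\in\Omega:\|\eta\|^2\leqslant3m\}$. We have

$$
\Pr(\|N\|^2>3m)\leqslant e^{-3m}Ee^{\|N\|^2}=e^{-3m}2^{m'/2}\leqslant\tfrac12\,4^{-m'},
$$

so using $\Omega_0$ in (18) loses at most a factor of two in the preceding bound. On $\Omega_0$,

$$
\sum_{i\notin Z}(\log s_i)^2\leqslant4\sum_i\langle a_i',\eta\rangle^2\leqslant4\|\eta\|^2\leqslant12m. \qquad\square
$$

### 4.2 A Poincaré Inequality

To replace the exponential dependence on $m$ by a polynomial one, we need to understand the geometry of $\pi$. For positive vectors define

$$
\rho(x,x')=\sum_i\log\frac{x_i+x_i'}{2\sqrt{x_ix_i'}}=\sum_i\varphi(\log x_i-\log x_i'),
\qquad \varphi(t)=\log\cosh(t/2).
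$$

This quantity is unchanged by rescaling coordinates. The function $\varphi$ is convex and satisfies

$$
\varphi(t)\leqslant\min\Big(\frac{|t|}2,\frac{t^2}8\Big),\qquad
\varphi(2t)\leqslant4\varphi(t),\qquad
\varphi(r+t)\leqslant2\varphi(r)+2\varphi(t). \tag{19}
$$

The exact sampler lets us transfer concentration from the independent weights to $\pi$.

**Lemma 4.4.** *Let $\pi$ be any distribution (2). If $\pi(S_1)\geqslant1/16$ and $\pi(S_2)\geqslant1/16$, then there are $x\in S_1$ and $x'\in S_2$ with $\rho(x,x')\leqslant400m$.*

*Proof.* We may assume standard form. By (4) and Markov's inequality, the condition

$$
\sum_{i\in Z}|\log(x_i/E_\pi x_i)|\leqslant64m \tag{20}
$$

fails with $\pi$-probability at most $1/32$.

In Algorithm 2, the vectors $x$ and $s$ are functions of the weights. Let $W_j$ be the set of weights for which $x\in S_j$, (20) holds, and $\sum_{i\notin Z}(\log s_i)^2\leqslant12m$. By (16),

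$$
\Pr(W_j)\geqslant100^{-m}/64>e^{-9m}.
$$

The weights have shapes $\beta_i\geqslant1/2$ by (15). The vector $\zeta$ with components $w_i^{1/4}$ has density $p(\zeta)\propto\prod_i\zeta_i^{4\beta_i-1}e^{-\zeta_i^4}$. Since $4\beta_i-1\geqslant1$,

$$
p\Big(\frac{\zeta+\zeta'}2\Big)\geqslant e^{\rho(\zeta,\zeta')}\sqrt{p(\zeta)p(\zeta')}.
$$

We now follow Maurey (1991). Let $\rho_0$ be the infimum of $\rho(\zeta,\zeta')$ over $w\in W_1$ and $w'\in W_2$. Apply the Prékopa–Leindler inequality to the restrictions of $p$ to the two corresponding sets of $\zeta$, with $e^{-\rho_0}p$ as the function evaluated at midpoints. It gives

$$
e^{-\rho_0}\geqslant\sqrt{\Pr(W_1)\Pr(W_2)}>e^{-9m}.
$$

By (19), there are therefore $w\in W_1$ and $w'\in W_2$ with $\rho(w,w')\leqslant144m$.

Let $(x,s)$ and $(x',s')$ come from these weights. By (5) and (19), the coordinates outside $Z$ contribute at most

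$$
2\rho(w,w')+\tfrac14\|\log s-\log s'\|^2\leqslant288m+12m
$$

to $\rho(x,x')$. By (19) and (20), those in $Z$ contribute at most $64m$. □

For $K>0$, introduce auxiliary variables $y_i$ that, given $x$, are independent gamma variables with shape $K$ and rates $x_i$. If $x$ has distribution $\pi_{\alpha,c}$, then

$$
x\mid y\ \sim\ \pi_{\alpha+K,\,c+y}. \tag{21}
$$

Let $T_K$ be the Markov kernel that draws $y$ given $x$ and then a new $x$ from (21). It is reversible with respect to $\pi$, and its Dirichlet form at $f$ is $E\operatorname{var}(f(x)\mid y)$.

For a smooth function $f$ on $P$, the length of its gradient in the logarithmic barrier metric is

$$
\|\nabla f\|_x=\sup\Big\{\partial_tf(x): At=0,\ \sum_i t_i^2/x_i^2\leqslant1\Big\},
$$

where $\partial_t$ is the derivative in the direction $t\in\mathbb R^d$.

**Theorem 4.5.** *There is a universal constant $C$ such that, for bounded $P$, every distribution (2), and every bounded smooth $f$,*

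$$
\operatorname{var}_\pi f\leqslant Cm\,E_\pi\|\nabla f\|_x^2. \tag{22}
$$

Lemma 4.4 concerns only large sets. For the Euclidean metric, a theorem of Milman (2009) passes from such information to a Poincaré inequality, but its curvature hypothesis is not available to us in the barrier metric. We instead condition on imaginary multinomial observations until a small set becomes large. This is a localization scheme in the sense of Chen and Eldan (2022), and it never leaves the family (2).

*Proof.* Take $K=\varepsilon=1/(3200m)$, and write

$$
Q(S)=\int_S T_\varepsilon(x,S^c)\,\pi(dx)=E\operatorname{var}(I_S(x)\mid y).
$$

First suppose $1/8\leqslant\pi(S)\leqslant1/2$. Put

$$
S_1=\{x\in S:T_\varepsilon(x,S^c)<1/4\},\qquad
S_2=\{x\notin S:T_\varepsilon(x,S)<1/4\}.
$$

The distributions of $y$ given $x$ and given $x'$ have Hellinger affinity $e^{-\varepsilon\rho(x,x')}$. Their total variation distance is thus at most $\sqrt{2\varepsilon\rho(x,x')}$. If $S_1$ and $S_2$ both had probability at least $1/16$, Lemma 4.4 would give $x\in S_1$ and $x'\in S_2$ with

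$$
T_\varepsilon(x,S)-T_\varepsilon(x',S)\leqslant1/2,
$$

contrary to their definitions. So $S\setminus S_1$ or $S^c\setminus S_2$ has probability at least $1/16$. By reversibility, in either case

$$
Q(S)\geqslant1/64. \tag{23}
$$

This holds for every choice of shapes in (2).

Next suppose $0<\pi(S)<1/8$. Given $x$, and independently of $y$, draw an infinite sequence of independent categories with probabilities $\omega_ix_i$, where $\omega$ is as in (3). After $j$ draws, the conditional distribution of $x$ is (2) with the category counts added to $\alpha$. Write $E_j$ for expectation under it, and let $M_j=E_jI_S$.

The infinite sequence determines $x$, so $M_j\to I_S(x)$ almost surely. If $\tau$ is the first time that $M_j\geqslant1/8$, it follows that $\Pr(\tau<\infty)\geqslant\pi(S)$. When the next draw is category $i$, the Cauchy–Schwarz inequality and (4) give

$$
M_{j+1}=\frac{E_j(x_iI_S)}{E_jx_i}\leqslant\sqrt{2M_j}.
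$$

Hence $1/8\leqslant M_\tau\leqslant1/2$ whenever $\tau$ is finite, and (23) applies to the conditional distribution at time $\tau$. Additional conditioning cannot increase an expected conditional variance. Writing $\mathcal F_\tau$ for the stopped history, we obtain

$$
Q(S)\geqslant E\operatorname{var}(I_S\mid y,\mathcal F_\tau)\geqslant\frac{\Pr(\tau<\infty)}{64}\geqslant\frac{\pi(S)}{64}.
$$

A reversible kernel with $Q(S)\geqslant\Phi\,\pi(S)$ whenever $\pi(S)\leqslant1/2$ has spectral gap at least $\Phi^2/8$ (Lawler and Sokal 1988). Therefore

$$
\operatorname{var}_\pi f\leqslant2^{15}E\operatorname{var}(f\mid y). \tag{24}
$$

Finally, the inequality of Brascamp and Lieb (1976) says that, under a density $e^{-U}$ on a convex domain with $\nabla^2U$ positive definite, the variance of $f$ is at most $E\langle\nabla f,(\nabla^2U)^{-1}\nabla f\rangle$. For (21), the Hessian dominates $\varepsilon\operatorname{diag}(x_i^{-2})$ on the null space of $A$. Thus

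$$
\operatorname{var}(f\mid y)\leqslant\varepsilon^{-1}E(\|\nabla f\|_x^2\mid y).
$$

Substitution in (24) proves (22). □

**Remark 4.6.** The order $m$ cannot be improved. Take $d=m+1$ and the uniform distribution subject to $\sum_i x_i=1$ and $x_1=\cdots=x_m$. The function $f=mx_1$ is uniform on $(0,1)$ and has $\|\nabla f\|_x^2\leqslant1/m$. So the constant in (22) must be at least $m/12$.

For comparison, the isoperimetric inequality of Lovász (1999), used in analyses of the Dikin walk, gives a constant of order $d$ for uniform distributions. The Brascamp–Lieb inequality alone gives $1/(\alpha_*-1)$. That bound is infinite for the constrained Polya posterior and whenever there is a slack variable.

### 4.3 Markov Chain Sampling

The kernel $T_K$ with small $K$ mixes quickly but is no easier to simulate than $\pi$. With $K$ of order $m$, Theorem 4.2 makes each step cheap.

This kernel is a non-Euclidean proximal sampler of the kind introduced by Gopi et al. (2023). That a Poincaré inequality controls the convergence of such samplers is also known (Gu, Shi, and Tian 2026). We include a short argument for our case.

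**Algorithm 3.** Set $K=9m+1$. Start at the fit for independent gamma weights with shapes $\alpha_i$ and rate one. At each step draw $y$ given $x$, put the distribution (21) in standard form, and repeat Algorithm 1 for it until a vector is accepted.

**Theorem 4.7.** *There is a universal constant $C'$ such that the following hold for bounded $P$ and every distribution (2). From any state, a step of Algorithm 3 uses fewer than four fits on average. The chain has spectral gap at least $1/(C'm^2)$. After $j$ steps its total variation distance from $\pi$ is at most*

$$
2^m\exp\Big(-\frac{j}{C'm^2}\Big).
$$

*Proof.* The shapes in (21) are at least $9m+2$, so each trial accepts with probability at least $1/e$ by Theorem 4.2. Including the fit needed for standard form, a step uses at most $1+e$ fits on average.

Let $F(y)$ be bounded, and set $f(x)=E(F\mid x)$. Differentiating the gamma densities gives

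$$
\partial_tf=-\operatorname{cov}(F,\langle t,y\rangle\mid x).
$$

Since $\operatorname{var}(\langle t,y\rangle\mid x)=K\sum_i t_i^2/x_i^2$, we have $\|\nabla f\|_x^2\leqslant K\operatorname{var}(F\mid x)$. By Theorem 4.5,

$$
\operatorname{var}f\leqslant CmK(\operatorname{var}F-\operatorname{var}f).
$$

The operator $F\mapsto f$ therefore has squared norm at most $1-1/(1+CmK)$ on square-integrable functions with mean zero. The operator $T_K$ is its product with its adjoint, so the norm of $T_K$ on such functions obeys the same bound. This gives the spectral gap. The total variation bound follows from Corollary 3.2 and the Cauchy–Schwarz inequality. □

**Remark 4.8.** The order $m^{-2}$ of the gap is attained in the example of Remark 4.6. There $(mK-1)/(y_1+\cdots+y_m)$ estimates $x_1$ with conditional mean squared error $x_1^2/(mK-2)$. Using $x_1$ as a test function shows that the gap is at most $4/(mK-2)$.

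**Remark 4.9.** We have not tried to optimize the constants, and the value of $C'$ given by the proof is too large to serve as a stopping rule. We do not know whether exact draws can always be obtained with a number of fits polynomial in $m$. The theorems count exact fits. The Appendix bounds the arithmetic needed for a fit of prescribed accuracy, but we do not analyze the accumulation of rounding errors.

## 5 Example

Return to the constrained Polya posterior (1), with $\min_i v_i<\mu<\max_i v_i$. Here $d=n$, $m=2$, and all shapes are one. In the original coordinates the fit is

$$
p_i=\frac{w_i}{\{1+\theta(v_i-\mu)\}\sum_j w_j},
\qquad\text{where}\qquad
\sum_i\frac{w_i(v_i-\mu)}{1+\theta(v_i-\mu)}=0
$$

and all denominators are positive. A fit thus requires the root of one monotone scalar equation.

Let $z$ be the fit with equal weights, that is, the vector of empirical likelihood weights. Put $r_i=(1,v_i)^T$. The $h_i$ are the ordinary leverages of a regression on $r_i$ with weights $z_i^2$. Algorithm 1 draws $w_i$ with shape $1-h_i$ and accepts the resulting $p$ with probability

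$$
\frac{\det\sum_i z_i^2\,r_ir_i^T}{\det\sum_i(p_i^2/w_i)\,r_ir_i^T}\ \prod_i\Big(\frac{p_i^2}{w_iz_i^2}\Big)^{h_i}. \tag{25}
$$

A small case can be checked by hand. Take $v=(-1,0,1)$ and $\mu=0$, so that $p=(t/2,\,1-t,\,t/2)$ and $t$ should be uniform. The leverages are $(5/6,1/3,5/6)$. The proposal $t=(w_1+w_3)/\sum_iw_i$ has the $\operatorname{Beta}(1/3,2/3)$ distribution. It is independent of $\xi=w_1/(w_1+w_3)$, which is $\operatorname{Beta}(1/6,1/6)$. Expression (25) becomes

$$
\tfrac32\{16\,\xi(1-\xi)\}^{1/6}\,t^{2/3}(1-t)^{1/3}.
$$

The powers of $t$ and $1-t$ cancel those in the proposal density, so the accepted $t$ is uniform. Evaluating the beta integrals gives an acceptance probability of about $0.301$.

For large samples there is a simple limit.

**Proposition 5.1.** *Consider a sequence of problems with $m$ fixed, all shapes equal to one, and $\max_i h_i\to0$. The acceptance probability of Algorithm 1 tends to $e^{-\gamma m}$.*

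*Proof.* We take limits in (11). Since $\log\Gamma(1-h)=\gamma h+O(h^2)$, we have $G\to e^{-\gamma m}$.

By the Lindeberg theorem, $AX-b$ converges in distribution to a standard normal vector. Log-concave densities converging in distribution to a continuous density converge to it uniformly (Cule and Samworth 2010, Proposition 2). Hence $q(b)\to(2\pi)^{-m/2}$.

For fixed $\eta$, the numbers $t_i=\langle a_i,\eta\rangle$ satisfy $\max_i|t_i|\to0$ and $\sum_i t_i^2=\|\eta\|^2$. Thus

$$
\log u(\eta)=\sum_i\{(1-2h_i)\log(1+t_i)-t_i\}\to-\tfrac12\|\eta\|^2.
$$

These functions vanish at zero and are eventually concave, so they converge uniformly on the unit ball and are eventually at most $-\|\eta\|/4$ outside it. Dominated convergence gives $\int u\to(2\pi)^{m/2}$. □

Suppose the $v_i$ are independent draws from a distribution with mean $\mu$ and finite positive variance. Then $\max_i|nz_i-1|\to0$ and $\max_i v_i^2/n\to0$ in probability (Owen 2001, Chapter 11), so $\max_i h_i\to0$ in probability. The acceptance probability therefore converges in probability to $e^{-2\gamma}\approx0.315$. In a large sample, an exact independent draw from the constrained Polya posterior takes a little over three scalar root findings on average.

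## Appendix: The Cost of a Fit

The first fit finds a point of $P$, so its cost depends on how $A$ and $b$ are presented. We show that later fits have no such dependence.

Suppose the fit for weights $w^0$ is known, and that all components of $w^0$ and $w$ lie in $[1/R,R]$, where $R\geqslant d$. In $O(dm^2)$ arithmetic operations we can arrange (10) with $w^0$ in place of $\alpha$. For the new fit, $x-w^0$ lies in the null space of $A$ and $s-1$ lies in its row space. Their orthogonality gives

$$
\sum_i x_i+\sum_i w_i^0s_i=\sum_i w_i+\sum_i w_i^0\leqslant2R^2.
$$

Together with (5), this implies

$$
\frac1{2R^3}\leqslant s_i\leqslant2R^3,\qquad \|\eta\|\leqslant2R^4.
$$

We also have $\|a_i\|^2\leqslant R$.

The negative Hessian of (6) is $\sum_i w_ia_ia_i^T/s_i^2$. It is at least $R^{-O(1)}I$ on the part of the domain within distance $3R^4$ of the origin. It is at most $R^{O(1)}I$ on a ball of radius $R^{-O(1)}$ about the maximizer. The ellipsoid method (Grötschel, Lovász, and Schrijver 1988) therefore finds every component of the fit to relative accuracy $\delta$ in $O(m^2\log(R/\delta))$ iterations, each costing $O(dm)$ operations.

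For a trial of Algorithm 2, or of Algorithm 1 within Algorithm 3, take $w^0$ to be the shape vector of the distribution being sampled. For the fit that standardizes (21), the current state $x$ is itself the fit for the weights $w_i^0=(c_i+y_i)x_i$. In the Dirichlet case $c=\omega$, we have $c_ix_i\leqslant1$, and $y_ix_i$ is a gamma variable with shape $K$.

All the gamma variables involved have shapes at least $1/2$, so $R$ can be chosen with $E\log R=O(\log\sum_i\alpha_i)$. For a constrained Dirichlet distribution, each of these fits thus costs

$$
O\Big(dm^3\log\frac{\sum_i\alpha_i}{\delta}\Big)
$$

arithmetic operations on average.
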